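# A Short Convergence Proof for the Generalized Alternating Linearization Bundle Method with Inexact First-Order Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorems of Tang, Li, Dong and He for their bundle method, which minimizes a sum $f+h$ of closed convex functions using an oracle of on-demand accuracy for $f$. The proof consists of one quadratic identity and one lemma on null steps, and it treats all five types of oracle together. No boundedness assumption is needed if $f$ is finite on an open set containing the domain of $h$, in particular if $f$ is finite everywhere. If $f$ is finite only on the domain of $h$, we assume that the oracle subgradients are bounded whenever the trial points are. This condition is absent from the original statement, and an example shows that it cannot be omitted. The original assumption on the model subgradients is unnecessary in both cases.

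**Keywords:** nonsmooth convex optimization; bundle method; alternating linearization; inexact oracle; global convergence

## 1. Introduction

This note concerns the problem

$$F_*:=\inf_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

where $f,h:\mathbb R^n\to(-\infty,\infty]$ are closed proper convex functions and $f$ is finite on $\operatorname{dom}h$. The infimum need not be attained. Proximal subproblems for $h$ can be solved exactly, while $f$ is known only through inexact values and subgradients. Two situations are typical.

**Example 1.** *(Regularization). The function $f$ is a loss that is finite on $\mathbb R^n$, and $h$ is a penalty such as the $\ell_1$ norm.*

**Example 2.** *(Constraints). The function $h$ is the indicator of a closed convex set, and $f$, for instance an expected recourse cost, may be infinite outside that set.*

Tang, Li, Dong and He [1] proposed a method for (1) and proved its global convergence. It combines Kiwiel's alternating linearization bundle method [2], which builds on [3,4], with the oracles of de Oliveira and Sagastizábal [5]. The available analyses fall into three groups.

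- The only proof we know for this method is that of [1], which follows [2,3]. It goes through a six-part lemma, largely devoted to an optimality measure, and six further lemmas. The two central ones, on null steps and on descent steps, are sketched and referred to [3] for the details.
- Kiwiel [6] and de Oliveira, Sagastizábal and Lemaréchal [7] analyze inexact proximal bundle methods with noise attenuation. These methods do not alternate between two subproblems.
- Du, Lin and Ruszczyński [8], Díaz and Grimmer [9], and Liao and Zheng [10] argue directly with the optimal values of the subproblems. They assume exact oracles and the existence of a minimizer, and they have no noise attenuation step.

We show that the direct approach gives the full convergence theorems of [1], with less work than the route through [2,3]. Let $w_k$ be the gap between the value stored at the stability center and the optimal value of the current subproblem. Noise attenuation occurs exactly when $w_k<0$, and one identity for $w_k$ then settles termination, noise attenuation and descent steps in a few lines each. For null steps, the same identity shows that the decrease of $w_k$ bounds both the distance between consecutive subproblem solutions and the improvement of the model, which is all that is needed. The optimality measure no longer drives the proof, and its convergence is read off by evaluating the identity at the origin.

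The ingredients are classical. The monotonicity of subproblem values over null steps comes from [2–4,11], and the distance argument for descent steps is found in [11,12]. The quantity $w_k$ is the approximate proximal gap of [9], and inequality (11) below is a version of [10, Lemma 2] that retains the model improvement. Our contribution is the shorter argument and the correction of the boundedness hypothesis.

Section 2 describes the oracle, and Section 3 states the algorithm and the identity. Section 4 proves convergence. Section 5, which is not needed for that proof, examines the boundedness hypothesis. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.

## 2. Preliminaries

The oracle receives a point $x\in\operatorname{dom}h$, a descent target $\gamma_x\in\mathbb R\cup\{+\infty\}$ and an error bound $\varepsilon_x\ge0$. It returns $f_x\in\mathbb R$ and $g_x\in\mathbb R^n$ such that, with $F_x:=f_x+h(x)$,

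$$f_x+\langle g_x,\cdot-x\rangle\le f,\qquad\text{and}\qquad F(x)\le F_x+\varepsilon_x\ \text{ if }F_x\le\gamma_x.\tag{2}$$

This is condition (6) of [1], with the unknown error $f(x)-f_x$ eliminated. The data of the call at $x^k$ carry the superscript $k$, and $f_k:=f_x^k+\langle g_x^k,\cdot-x^k\rangle$ is the resulting cut.

A convex function is continuous on the interior of its domain [13, Theorem 10.1]. So for each compact set $C\subseteq\operatorname{int}\operatorname{dom}f$ there are $\rho>0$ and $M<\infty$ such that $f\le M$ within distance $\rho$ of $C$. Moving a distance $\rho$ along the gradient of an affine function $a\le f$ gives

$$\rho\|\nabla a\|\le M-a(x)\qquad\text{for all }x\in C.\tag{3}$$

## 3. The Generalized Alternating Linearization Bundle Method

We restate the method of [1]. The stability center is $\hat x^k$, the stepsize is $t_k$, and $q_k:=\|\cdot-\hat x^k\|^2/(2t_k)$.

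**Algorithm 1**

**Step 0 (Initialization).** Fix $\kappa\in(0,1)$, $t_1\ge t_{\min}>0$, a point $x^1$ and $p_h^0\in\partial h(x^1)$. Query the oracle at $x^1$ with $\gamma_x^1=+\infty$. Put $\hat x^1:=x^1$, $F_{\hat x}^1:=F_x^1$, $\bar f_0:=f_1$, $\bar h_0:=h(x^1)+\langle p_h^0,\cdot-x^1\rangle$ and $k:=1$.

**Step 1 (Model).** Take any convex $\check f_k:\mathbb R^n\to\mathbb R$ with $\max\{\bar f_{k-1},f_k\}\le\check f_k\le f$.

**Step 2 ($f$-subproblem).** Let $y^{k+1}$ minimize $\check f_k+\bar h_{k-1}+q_k$, and put

$$p_f^k:=(\hat x^k-y^{k+1})/t_k-p_h^{k-1},\qquad \bar f_k:=\check f_k(y^{k+1})+\langle p_f^k,\cdot-y^{k+1}\rangle.$$

**Step 3 ($h$-subproblem).** Let $x^{k+1}$ minimize $\bar f_k+h+q_k$, and put

$$p_h^k:=(\hat x^k-x^{k+1})/t_k-p_f^k,\qquad \bar h_k:=h(x^{k+1})+\langle p_h^k,\cdot-x^{k+1}\rangle.$$

**Step 4 (Stopping test).** Put

$$v_k:=F_{\hat x}^k-\bar f_k(x^{k+1})-h(x^{k+1}),\qquad p^k:=(\hat x^k-x^{k+1})/t_k,\qquad\epsilon_k:=v_k-t_k\|p^k\|^2.$$

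Stop if $p^k=0$ and $\epsilon_k\le0$.

**Step 5 (Noise attenuation).** If $v_k<-\epsilon_k$, multiply $t_k$ by $10$ and return to Step 2.

**Step 6 (Oracle).** Choose $\varepsilon_x^{k+1}$ and $\gamma_x^{k+1}$, and query the oracle at $x^{k+1}$.

**Step 7 (Descent test).** If $F_x^{k+1}\le F_{\hat x}^k-\kappa v_k$, put $\hat x^{k+1}:=x^{k+1}$ and $F_{\hat x}^{k+1}:=F_x^{k+1}$ (*descent step*). Otherwise keep the center and its stored value (*null step*).

**Step 8 (Stepsize).** After a descent step, take $t_{k+1}\ge t_k$. After a null step, take $t_{k+1}\in[t_{\min},t_k]$, but keep $t_{k+1}=t_k$ if Step 5 has increased the stepsize at the current center.

**Step 9 (Loop).** Increase $k$ by one and return to Step 1.

We call one execution of Steps 2–4 a *pass*. Unless a pass is specified, the index $k$ refers to the last pass of iteration $k$. Define

$$\bar F_k:=\bar f_k+\bar h_k,\qquad w_k:=v_k-\tfrac{t_k}{2}\|p^k\|^2=\tfrac12(v_k+\epsilon_k).\tag{4}$$

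Step 5 increases the stepsize exactly when $w_k<0$. Hence, whenever Step 6 is reached,

$$0\le w_k\le v_k,\qquad t_k\|p^k\|^2\le2v_k,\qquad v_k>0.\tag{5}$$

The last inequality holds because $v_k=0$ would give $p^k=0$ and $\epsilon_k=0$, and the algorithm would have stopped.

**Lemma 1.** *At every pass, $\bar f_k\le f$ and $\bar h_k\le h$, and for all $u\in\mathbb R^n$,*

$$(\bar F_k+q_k)(u)=F_{\hat x}^k-w_k+\frac{\|u-x^{k+1}\|^2}{2t_k}.\tag{6}$$

*Consequently,*

$$F_{\hat x}^k-F(u)\le F_{\hat x}^k-\bar F_k(u)=w_k+\frac{\|u-\hat x^k\|^2-\|u-x^{k+1}\|^2}{2t_k}.\tag{7}$$

**Proof.** The optimality conditions of the two subproblems are $p_f^k\in\partial\check f_k(y^{k+1})$ and $p_h^k\in\partial h(x^{k+1})$. Thus $\bar f_k\le\check f_k\le f$ and $\bar h_k\le h$. Both sides of (6) are quadratics with Hessian $I/t_k$. At $x^{k+1}$, both have gradient $0$ and value $F_{\hat x}^k-w_k$. □

## 4. Global Convergence

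Table 1 lists the five instances considered in [1]. Here $\theta\in(0,1)$, $\kappa_\epsilon\in(0,\kappa)$ and $\varepsilon>0$. The first call uses $\varepsilon_x^1=0$ for Ex and PI, $\varepsilon_x^1=\varepsilon$ for IE, and any $\varepsilon_x^1\ge0$ otherwise.

**Table 1.** Oracle parameters at Step 6.

| Instance | $\varepsilon_x^{k+1}$ | $\gamma_x^{k+1}$ |
|---|---|---|
| Exact (Ex) | $0$ | $+\infty$ |
| Partially inexact (PI) | $0$ | $F_{\hat x}^k-\theta\kappa v_k$ |
| Inexact (IE) | $\varepsilon$ | $+\infty$ |
| Asymptotically exact (AE) | $\kappa_\epsilon v_k$ | $+\infty$ |
| Partially asymptotically exact (PAE) | $\kappa_\epsilon v_k$ | $F_{\hat x}^k-\theta\kappa v_k$ |

Let $\hat\varepsilon_k$ be the error bound of the call that produced the value $F_{\hat x}^k$. In every instance $\gamma_x^1=+\infty$ and $\gamma_x^{k+1}\ge F_{\hat x}^k-\kappa v_k$. So each center meets its target, and (2) gives

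$$F_*\le F(\hat x^k)\le F_{\hat x}^k+\hat\varepsilon_k.\tag{8}$$

The analysis of null steps uses either one of the following hypotheses.

- **(A1)** $\operatorname{dom}h\subseteq\operatorname{int}\operatorname{dom}f$. This holds, for example, if $f$ is finite on $\mathbb R^n$.
- **(A2)** $\{g_x^k\}$ is bounded if $\{x^k\}$ is bounded, and $\{p_f^k\}$ is bounded if $\{y^k\}$ is bounded.

Conditions of type (A2) are due to Kiwiel [2,3]. Only the second half of (A2) is stated in [1]. Section 5 shows that the first half cannot be omitted, whereas the second half can.

**Lemma 2.** *Assume (A1) or (A2). If every iteration $k\ge\bar k$ consists of one pass and ends in a null step, then $v_k\to0$.*

**Proof.** For $k\ge\bar k$, the center $\hat x$ and its stored value $F_{\hat x}$ are fixed, and $t_{k+1}\le t_k$. Consider the affine function $d_k:=f_{k+1}-\bar f_k$. The failure of the descent test means that

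$$d_k(x^{k+1})>(1-\kappa)v_k>0.\tag{9}$$

By the definition of $p_f^{k+1}$, the point $y^{k+2}$ minimizes $\bar f_{k+1}+\bar h_k+q_{k+1}$. Since $h\ge\bar h_k$ and $q_{k+1}\ge q_k$,

$$\begin{aligned}F_{\hat x}-w_{k+1}&=(\bar f_{k+1}+h+q_{k+1})(x^{k+2})\\&\ge(\bar f_{k+1}+\bar h_k+q_{k+1})(y^{k+2})\ \ge\ (\check f_{k+1}+\bar h_k+q_k)(y^{k+2}).\end{aligned}\tag{10}$$

Step 1 gives $\check f_{k+1}\ge\bar f_k+\max\{d_k,0\}$, so (6) at $u=y^{k+2}$ turns (10) into

$$w_k-w_{k+1}\ \ge\ \max\{d_k(y^{k+2}),0\}+\frac{\|y^{k+2}-x^{k+1}\|^2}{2t_k}.\tag{11}$$

Thus $w_k\ge0$ is nonincreasing, and both terms on the right tend to zero. In particular, $y^{k+2}-x^{k+1}\to0$. Also, (7) at $u=\hat x$ gives

$$\|x^{k+1}-\hat x\|^2\le2t_{\bar k}\bigl(w_{\bar k}+F(\hat x)-F_{\hat x}\bigr),$$

so $\{x^k\}$ and $\{y^k\}$ are bounded. By (9),

$$(1-\kappa)v_k<d_k(y^{k+2})+\|g_x^{k+1}-p_f^k\|\,\|y^{k+2}-x^{k+1}\|.$$

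Hence $v_k\to0$, provided $\{p_f^k\}$ and $\{g_x^k\}$ are bounded. Under (A2), they are.

Under (A1), we apply (3) twice. By (6),

$$\bar f_k(\hat x)\ge\bar F_k(\hat x)-h(\hat x)\ge F_{\hat x}-w_{\bar k}-h(\hat x).$$

So (3) with $C=\{\hat x\}$ bounds $\{p_f^k\}$, and therefore $\bar f_k(x^{k+1})\ge-c$ for some constant $c$. Then $h(x^{k+1})\le F_{\hat x}+c$, because $v_k>0$. As $h$ is closed, the points $x^{k+1}$ lie in a compact subset of $\operatorname{dom}h$. Since $f_{k+1}(x^{k+1})>-c$ by (9), inequality (3) on that subset bounds $\{g_x^k\}$. □

We can now treat runs with finitely many descent steps. These include runs that stop and runs that loop forever between Steps 2 and 5. The next theorem corresponds to Theorem 1 and Lemma 3 of [1].

**Theorem 1.** *Assume (A1) or (A2), and suppose that Algorithm 1 makes finitely many descent steps. Let $\hat x$ be the last center, with stored value $F_{\hat x}$ and error bound $\hat\varepsilon$. Then*

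$$F_{\hat x}\le F_*\qquad\text{and}\qquad F(\hat x)\le F_*+\hat\varepsilon.$$

*Thus $\hat x$ is optimal for Ex and PI, $\varepsilon$-optimal for IE, and $\hat\varepsilon$-optimal for AE and PAE.*

**Proof.** Fix $u\in\operatorname{dom}h$. By (8), it suffices to deduce $F_{\hat x}\le F(u)$ from (7).

If the algorithm stops, then $x^{k+1}=\hat x$ and $w_k=\epsilon_k\le0$, so the right side of (7) is nonpositive.

If Step 5 increases the stepsize infinitely often, then Step 8 eventually forbids any decrease, and the stepsize tends to infinity. At the passes that cause an increase, $w_k<0$, so the right side of (7) is at most $\|u-\hat x\|^2/(2t_k)$, which tends to zero.

In the remaining case, Lemma 2 gives $v_k\to0$. By (5), $w_k\to0$ and $\|x^{k+1}-\hat x\|^2\le2t_{\bar k}v_k\to0$. Since $t_k\ge t_{\min}$, the right side of (7) tends to zero. □

For runs with infinitely many descent steps, [1] also obtains convergence of the optimality measure

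$$V_k:=\max\{\|p^k\|,\ \epsilon_k+\langle p^k,\hat x^k\rangle\}=\max\{\|p^k\|,\ F_{\hat x}^k-\bar F_k(0)\}.$$

The two expressions agree by (7) at $u=0$. The next theorem is Theorem 2 of [1], and it needs neither (A1) nor (A2). By (5), the set $K:=\{k:F_{\hat x}^{k+1}<F_{\hat x}^k\}$ consists of the descent iterations.

**Theorem 2.** *Suppose that $K$ is infinite and $F_{\hat x}^\infty:=\lim_kF_{\hat x}^k>-\infty$. Then*

*(i) $F_*\le\liminf_{k\in K}F(\hat x^{k+1})\le\limsup_{k\in K}F(\hat x^{k+1})\le F_{\hat x}^\infty+\varepsilon$ for IE;*

*(ii) the same inequalities hold without $\varepsilon$ for Ex, PI, AE and PAE;*

*(iii) $\liminf_{k\in K}V_k=0$ and $F_{\hat x}^k\downarrow F_{\hat x}^\infty\le F_*$.*

**Proof.** The descent test gives $\kappa\sum_{k\in K}v_k\le F_{\hat x}^1-F_{\hat x}^\infty<\infty$. By (5), $v_k$, $w_k$ and $p^k$ tend to zero along $K$. For $k\in K$, the bound $\hat\varepsilon_{k+1}$ equals $\varepsilon$ for IE and is $0$ or $\kappa_\epsilon v_k$ otherwise. So (8) gives (i) and (ii).

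For every $u\in\mathbb R^n$, we claim that

$$\liminf_{k\in K}\bigl(F_{\hat x}^k-\bar F_k(u)\bigr)\le0.\tag{12}$$

Otherwise, there is $\delta>0$ such that the fraction in (7) is at least $\delta$ for all large $k\in K$. Each such step lowers $\|u-\hat x^k\|^2$ by at least $2t_{\min}\delta$, while null steps leave it unchanged. This cannot happen infinitely often, so (12) holds.

Since $\bar F_k\le F$, (12) gives $F_{\hat x}^\infty\le F_*$. Taking $u=0$ in (12) gives $\liminf_{k\in K}V_k=0$. □

## 5. The Boundedness Assumption

If $f$ is finite only on $\operatorname{dom}h$, then boundedness of the model subgradients alone does not imply the conclusion of Theorem 1. Read in that generality, Theorem 1 of [1] therefore needs an additional hypothesis.

**Example 3.** Let $h$ be the indicator of $[0,\infty)\subset\mathbb R$, and let $f(u)=|u-1|+h(u)$. Then $F_*=0$ and $\partial f(0)=(-\infty,-1]$. Run Algorithm 1 with $x^1=2$, $t_k\equiv4$, the models $\check f_k=\max\{\bar f_{k-1},f_k\}$ and an exact oracle. We show by induction that the oracle can keep $\hat x^k=2$ and $\bar f_k(u)=a_k+b_ku$, where

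$$a_k=-1+\tfrac14\sum_{j=1}^{k-1}4^{-j}\in[-1,0),\qquad b_k=1-\tfrac14\sum_{j=1}^{k-1}2^{-j}\in\bigl[\tfrac34,1\bigr].$$

This holds for $k=1$. If it holds for $k$, then

$$x^{k+1}=0,\qquad p_h^k=\tfrac12-b_k,\qquad v_k=1-a_k>1,\qquad w_k=v_k-\tfrac12>0.$$

Since $F(0)=F(2)=1$, the step is null. Let the oracle return $g_x^{k+1}=b_k-2^kv_k\le-1$. Up to a constant, the next $f$-subproblem minimizes

$$v_k\max\{1-2^ku,0\}+u^2/8,$$

so $y^{k+2}=2^{-k}$. Step 2 then gives $b_{k+1}=b_k-2^{-k}/4$ and $a_{k+1}=a_k+4^{-k}/4$, which completes the induction.

The model subgradients $p_f^k=b_k$ are bounded, but the last center has $F(2)=1>F_*$. The oracle returns different subgradients at the same point, as (2) allows. The same run is valid for PI, where the targets are all distinct and so no two calls have the same input.

The other half of (A2) can be removed by a few more lines.

**Proposition 1.** *Theorem 1 remains true if (A2) is weakened to the condition that $\{g_x^k\}$ is bounded whenever $\{x^k\}$ is bounded.*

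**Proof.** The last case in the proof of Theorem 1 works equally well along a subsequence. So it suffices to prove $\liminf_kv_k=0$ in the setting of Lemma 2. Inequality (9), the limit $y^{k+2}-x^{k+1}\to0$ and the boundedness of $\{x^k\}$ were obtained there without (A1) or (A2). Hence $\{g_x^k\}$ and $\{p^k\}$ are bounded.

Put $\psi_k:=\min(\bar f_k+q_k)$, so that $\psi_k\le f(\hat x)$. The gradient of $\bar f_k+q_k$ at $x^{k+1}$ and that of $\bar f_{k+1}+q_{k+1}$ at $y^{k+2}$ both equal $-p_h^k$. Therefore

$$\psi_k=(\bar f_k+q_k)(x^{k+1})-\tfrac{t_k}{2}\|p_h^k\|^2,\qquad\psi_{k+1}=(\check f_{k+1}+q_{k+1})(y^{k+2})-\tfrac{t_{k+1}}{2}\|p_h^k\|^2.$$

Using $t_{k+1}\le t_k$ and $\check f_{k+1}\ge f_{k+1}$, and then the convexity of $f_{k+1}+q_k$ and (9), we obtain

$$\begin{aligned}\psi_{k+1}-\psi_k&\ge(f_{k+1}+q_k)(y^{k+2})-(\bar f_k+q_k)(x^{k+1})\\&\ge(1-\kappa)v_k+\langle g_x^{k+1}-p^k,\,y^{k+2}-x^{k+1}\rangle.\end{aligned}$$

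The inner product tends to zero and $\{\psi_k\}$ is bounded above, so $\liminf_kv_k=0$. □

## 6. Conclusions

The convergence theorems of [1] follow from identity (6) and the null-step inequality (11), for all five oracles at once. Runs with infinitely many descent steps need no boundedness hypothesis. For the other runs, it suffices that $f$ be finite on an open set containing $\operatorname{dom}h$, or that the oracle subgradients be bounded whenever the trial points are. If neither holds, the method can stall at a nonoptimal point even with an exact oracle.
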